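\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ez}{\E^{0}}
\newcommand{\diff}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{Unbiased Estimation of a Probability with Guaranteed Normalized Mean Absolute Error from Dependent Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Inverse binomial sampling is studied when the trials form an arbitrary stationary sequence. A closed-form, nonnegative estimator of the success probability $p$ is given that is exactly unbiased for every such sequence. With $2m+1$ successes, its mean absolute error is at most three times that of the mean of $m/p$ trials, a sample size that could only be chosen by knowing $p$. A bound on the index of dispersion therefore suffices to guarantee any prescribed normalized error. If the number of successes is randomized, the loss with respect to the fixed sample vanishes asymptotically. If it is not, the asymptotic price of unbiasedness is exactly a factor $2$ in the error guaranteed for Bernoulli trials. No such guarantee exists for the mean square error, or for any loss that grows faster than linearly.
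\end{abstract}

\section{Introduction}

This paper deals with the sequential estimation of a probability $p$ from trials that need not be independent. A typical example is the simulation of an error rate, where fading, interference and decoders produce errors in bursts. The two standard methods have complementary merits. The mean of a fixed number of trials is unbiased under any stationary dependence, but the number of trials needed for a given relative accuracy depends on $p$. Inverse binomial sampling, which stops at the time $t_N$ of the $N$-th success, adapts to $p$, but its theory rests on independence.

For Bernoulli trials and $N \geq 2$, the estimator
\begin{equation}
\label{eq: classical}
(N-1)/(t_N-1)
\end{equation}
is unbiased \cite{Haldane45}. Mendo \cite{Mendo09} proved that its mean absolute error (MAE), normalized by $p$, is less than
\[
\alpha_N = \frac{2(N-1)^{N-2}e^{-N+1}}{(N-2)!} \sim \sqrt{\frac{2}{\pi N}}
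\]
for all $p \in (0,1)$. He also showed that this error is close to that of a fixed sample of the same average size, and proposed removing the assumption of independent Bernoulli trials. Other guarantees on the relative error \cite{Dagum00} \cite{Mendo10} \cite{Huber17} \cite{Huber22} likewise assume independence. For dependent data there are stopping rules that are valid asymptotically \cite{Glynn92}, and rules for Markov chains with either an observed finite state \cite{Hsu17} or a known bound on the relaxation time \cite{Cousins20}. The unbiased estimators in \cite{Glynn14} require a coupling of a Markov chain, and do not control the relative error.

It is shown here that the merits of both methods can be combined for all stationary sequences, with no model of the dependence. It is also shown that this is a property of the absolute error, which fails for every loss of faster growth. No earlier estimator seems to be known that is unbiased for all stationary sequences and guarantees a prescribed normalized error, even if the guarantee is required only for Bernoulli trials.

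Unbiasedness is obtained by letting each success distribute a unit of mass among nearby trials. The underlying conservation principle is classical \cite{Kac47} \cite{Last09}, and mass-preserving estimators that look in all directions around a point are used in density estimation \cite{Breiman77} and forest sampling \cite{Kleinn06}. The difficulty in the sequential problem is that nothing before the first trial, or after the $N$-th success, can be seen.

\section{Results}

Throughout, $X_1,X_2,\ldots$ is a strictly stationary sequence with values in $\{0,1\}$ that almost surely contains a success. Ergodicity is not assumed. Let $p=\Pr[X_1=1]$ and $S_n=X_1+\cdots+X_n$, and let $t_1<t_2<\cdots$ be the success times. An estimator with \emph{threshold} $N$ is a function of $t_1,\ldots,t_N$. It is \emph{universally unbiased} if its mean is $p$ for every such sequence.

For real $x\geq0$, put $S(x)=S_{\lfloor x+U\rfloor}$, where $U$ is uniform on $(0,1)$ and independent of the trials. The benchmark is
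\[
\delta_k=\frac{\E|S(k/p)-k|}{k}, \qquad k=1,2,\ldots
\]
When $k/p$ is an integer, $\delta_k$ is the normalized MAE of the mean of $k/p$ trials of the given sequence. Otherwise that sample size is rounded at random. Some statements use a bound $D\geq1$ on the index of dispersion:
\begin{equation}
\label{eq: D}
\Var S_n\leq Dnp \quad\text{for all } n.
\end{equation}
A loss $\Phi\colon[0,\infty)\to[0,\infty)$ is called \emph{superlinear} if it is nondecreasing and $\Phi(x)/x\to\infty$ as $x\to\infty$.

\begin{theorem}
\label{th: main}
For $m\geq1$, the nonnegative estimator with threshold $2m+1$
\begin{equation}
\label{eq: estimator}
\hat p=\sum_{j=1}^{m}\frac{\mathbf 1\{t_{j+m}\geq 2t_j\}}{t_{j+m}-t_j}
+X_1\left(1-\frac{t_{m+1}-t_1}{t_{2m+1}-t_{m+1}}\right)^{+}
\end{equation}
is universally unbiased. For every stationary sequence,
\begin{equation}
\label{eq: main}
\frac{\E|\hat p-p|}{p}\leq3\delta_m.
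\end{equation}
Under \eqref{eq: D} the right-hand side is at most $3\sqrt{D/m}$, whatever the value of $p$.
\end{theorem}

\begin{theorem}
\label{th: random}
There is an absolute constant $C$ with the following property. For each $m\geq1$ there is a nonnegative, universally unbiased estimator whose threshold is drawn at random before sampling, has mean at most $m+Cm^{7/8}$, and gives
\[
\frac{\E|\hat p-p|}{p}\leq\delta_m+CDm^{-5/8}
\]
whenever \eqref{eq: D} holds. The procedure does not depend on $D$. In particular, it guarantees a normalized MAE of $(1+o(1))\alpha_m$ for Bernoulli trials.
\end{theorem}

\begin{theorem}
\label{th: fixed}
Let $\mathcal U_N$ be the set of nonnegative, universally unbiased estimators with fixed threshold $N\geq2$. Let $\E_p$ refer to Bernoulli trials.
\begin{enumerate}
\item[(a)] The best guarantee $\beta_N=\inf_{\hat p\in\mathcal U_N}\sup_{0<p<1}\E_p|\hat p-p|/p$ satisfies
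\[
\lim_{N\to\infty}\beta_N/\alpha_N=2.
\]
\item[(b)] If $\hat p\in\mathcal U_N$ and $\Phi$ is superlinear, then $\sup_p\E_p\Phi(|\hat p/p-1|)=\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th: impossible}
Fix $D>1$, and take suprema over all stationary sequences that satisfy \eqref{eq: D}. Unbiasedness is not required.
\begin{enumerate}
\item[(a)] Consider any sequential procedure, with an arbitrary stopping rule and possibly randomized, whose output is not always almost surely $0$. Then $\sup\E\Phi(|\hat p/p-1|)=\infty$ for every superlinear $\Phi$.
\item[(b)] If $N\geq2$ and $\hat p$ is a function of $t_N$ alone, then $\sup\E|\hat p-p|/p\geq1$. For the estimator \eqref{eq: classical} the supremum is infinite.
\end{enumerate}
\end{theorem}

For the proofs, the sequence is extended to a two-sided stationary one, with success times $\cdots<t_0\leq0<t_1<\cdots$. Let $\Ez$ denote expectation conditional on $X_0=1$, so that $t_0=0$. Under this law the gaps $t_j-t_{j-1}$ form a stationary sequence \cite{Kac47} \cite{Daley03}.

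A \emph{transport} is a rule by which success $j$ sends an amount $\varphi(j,s)\geq0$ to trial $s$. The amount may depend on the whole sequence, but does not change when the sequence, the success and the trial are shifted together. By stationarity, the mean amount sent from position $u$ to position $1$ equals that sent from $0$ to $1-u$. Summing over $u$ gives the mass transport principle
\begin{equation}
\label{eq: mtp}
\E\sum_j\varphi(j,1)=p\,\Ez\sum_s\varphi(0,s).
\end{equation}

The next lemma rests on an integrated form of the Palm--Khinchin equations \cite[Sec.~3.4]{Daley03}. It shows that fixing the number of successes and fixing the number of trials lead to the same normalized MAE.

\begin{lemma}
For every stationary sequence and $k\geq1$,
\begin{equation}
\label{eq: duality}
\Ez|pt_k/k-1|=\delta_k.
\end{equation}
For Bernoulli trials, $\delta_k<\alpha_{k+1}$. Under \eqref{eq: D}, for $0<z\leq1$,
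\begin{equation}
\label{eq: tails}
\delta_k\leq\sqrt{D/k},\qquad \Ez\bigl(|pt_k/k-1|-z\bigr)^+\leq\frac{D}{kz}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\geq0$ be an integer. Let success $j$ send one unit to each $s$ with $t_j<s\leq t_{j+k}-x$. Trial $1$ then receives one unit from each $j$ with $S_x-k<j\leq0$. If the units are sent instead to each $s$ with $t_{j+k}-x<s\leq t_j$, it receives one from each $j$ with $1\leq j\leq S_x-k$. Thus \eqref{eq: mtp} gives
\begin{equation}
\label{eq: PK}
p\,\Ez(t_k-x)^+=\E(k-S(x))^+,\qquad p\,\Ez(x-t_k)^+=\E(S(x)-k)^+.
\end{equation}
All four expressions are affine in $x$ between consecutive integers, so \eqref{eq: PK} holds for real $x\geq0$. Adding the two identities at $x=k/p$ gives \eqref{eq: duality}.

For Bernoulli trials, $\Pr[t_{k+1}-1=n]=(pn/k)\Pr[t_k=n]$. The left-hand side of \eqref{eq: duality} is therefore the normalized MAE of \eqref{eq: classical} with $N=k+1$, which is less than $\alpha_{k+1}$ by \cite{Mendo09}.

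Assume \eqref{eq: D}, and put $\nu=\lfloor k/p+U\rfloor$. Let $\sigma=1$ if $S_{\lfloor k/p\rfloor}\geq k$, and $\sigma=-1$ otherwise. Then $|S_\nu-k|=\sigma(S_\nu-k)$. Since $\sigma$ is independent of $\nu$ and $p\E\nu=k$,
\[
k\delta_k=\E[\sigma(S_\nu-p\nu)]\leq\bigl(\E(S_\nu-p\nu)^2\bigr)^{1/2}\leq\sqrt{Dk}.
\]
Finally, $S(x)$ has mean $px$ and variance at most $Dpx+1/4$. Apply the two identities \eqref{eq: PK} at $x=k(1+z)/p$ and $x=k(1-z)/p$ respectively, and use $(y-c)^+\leq y^2/(4c)$ with $c=kz$. The second quantity in \eqref{eq: tails} is then at most $(2Dk+1/2)/(4k^2z)\leq D/(kz)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: main}]
Let $\ell=t_{j+m}-t_j$. Success $j$ sends $1/\ell$ to each of the trials $t_j,t_j-1,\ldots,t_j-\ell+1$ that is greater than $t_{j-m}$. The rest of its unit mass, namely $(1-(t_j-t_{j-m})/\ell)^+$, is sent to $t_{j-m}$. Call this transport $\varphi_m$.

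The condition $t_{j-m}<1\leq t_j$ is equivalent to $1\leq j\leq m$, and such a $j$ reaches trial $1$ if and only if $t_j\leq\ell$. Trial $1$ receives a remainder only if $X_1=1$, and then from $j=m+1$. Hence $\sum_j\varphi_m(j,1)$ is the estimator \eqref{eq: estimator}. Every success sends a total of $1$, so $\E\hat p=p$ by \eqref{eq: mtp}.

Let $\bar\varphi_m(j,s)=p/m$ for $t_{j-m}<s\leq t_j$, and $0$ otherwise. This transport delivers exactly $p$ to every trial. Given $X_0=1$, put $a=-pt_{-m}/m$, $b=pt_m/m$ and $r=\min\{1,a/b\}$. Adding the contributions of the trials that receive $1/\ell$, of the other trials in $(t_{-m},0]$, and of the remainder,
\[
\sum_s|\varphi_m-\bar\varphi_m|(0,s)=r|1-b|+(a-b)^++(1-r)\leq|1-b|+|a-b|.
\]
The last step is an equality if $a\geq b$. If $a<b$ it follows from
\[
1-r\leq(1-r)(|1-b|+b)=(1-r)|1-b|+b-a.
\]
By \eqref{eq: duality} and the stationarity of the gaps, $\Ez|a-1|=\Ez|b-1|=\delta_m$. Applying \eqref{eq: mtp} to $|\varphi_m-\bar\varphi_m|$,
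\begin{equation}
\label{eq: distance}
\E|\hat p-p|\leq\E\sum_j|\varphi_m-\bar\varphi_m|(j,1)\leq3p\delta_m.
\end{equation}
The last assertion follows from \eqref{eq: tails}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: random}]
An efficient but slightly biased estimator is used most of the time, and its bias is cancelled by an occasional longer run. Let
\[
\eta=m^{-1/4},\qquad M=\lceil m^{7/8}\rceil\leq m,\qquad L=2\lceil m^{9/8}\rceil\geq m+M,
\]
and define
\[
c_j(x)=\min\left\{1+\eta,\ \frac{mx}{M(t_{j+m}-t_j)}\right\},\qquad r_j=c_j(t_j-t_{j-M}).
\]
The output is $\tilde p$ with probability $1/(1+\eta)$ and $\check p$ with probability $\eta/(1+\eta)$, where
\[
\tilde p=\sum_{j=1}^{M}\bigl[c_j(t_j)-c_j(t_j-1)\bigr],\qquad
\check p=\sum_{j=1}^{L+1}\frac{1+\eta-r_{j+M}}{\eta}\,\varphi_L(j,1).
\]
Both are nonnegative. Their thresholds are $m+M$ and $2L+1$, so the mean threshold is $m+O(m^{7/8})$.

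The value $\tilde p$ is what trial $1$ receives when success $j$ sends $c_j(t_j-s+1)-c_j(t_j-s)$ to each $s\in(t_{j-M},t_j]$, for a total of $r_j$. By \eqref{eq: mtp},
\[
\E\tilde p=p\,\Ez r_0,\qquad \eta\E\check p=p(1+\eta-\Ez r_0).
\]
The mixture is therefore universally unbiased.

To bound its error, put
\begin{gather*}
a_j=p(t_j-t_{j-M})/M,\qquad b_j=p(t_{j+m}-t_j)/m,\\
\zeta_j=(|a_j-1|-\eta/6)^++(|b_j-1|-\eta/6)^+.
\end{gather*}
Then $r_j=\min\{1+\eta,a_j/b_j\}$, and \eqref{eq: tails} gives
\begin{equation}
\label{eq: zeta}
\Ez\zeta_j\leq\frac{12D}{\eta M}\leq12Dm^{-5/8}.
\end{equation}
The amounts sent by success $0$ in the transport defining $\tilde p$ differ from those in $\bar\varphi_M$, in total absolute value, by at most
\[
\int_0^{-t_{-M}}\Bigl|c_0'(x)-\frac pM\Bigr|\,\diff x=r_0|1-b_0|+\bigl(a_0-(1+\eta)b_0\bigr)^+.
\]
The last term is at most $(|a_0-1|+2|b_0-1|-\eta)^+\leq2\zeta_0$. Hence
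\begin{equation}
\label{eq: short}
\E|\tilde p-p|/p\leq(1+\eta)\delta_m+2\Ez\zeta_0.
\end{equation}
In view of \eqref{eq: zeta} and \eqref{eq: short}, it remains to prove that $\eta\E|\check p-p|/p=O(Dm^{-5/8})$.

Let $y_j=\min\{\eta,1-r_j\}$, so that $|y_j|\leq\eta$. Omitting the index $j$,
\begin{equation}
\label{eq: y}
0\leq1-r-y\leq\zeta,\qquad |y-(b-a)|\leq\eta|1-b|+9\zeta.
\end{equation}
The first inequality holds because $1-r-y=(1-a/b-\eta)^+$ and $1-a/b\leq|a-1|+|b-1|$. For the second, suppose that $|a-1|$ and $|b-1|$ are both at most $\eta/3$. Then $|1-a/b|\leq\eta$, so $y=1-a/b$ and $y-(b-a)=y(1-b)$. In the opposite case $\zeta>\eta/6$, and $|y|+|b-a|\leq4\eta/3+\zeta\leq9\zeta$.

With $Y_i=L^{-1}\sum_{j=i+1}^{i+L}y_{j+M}$,
\begin{align*}
\eta(\check p-p)={}&\sum_j(\eta+y_{j+M})\,(\varphi_L-\bar\varphi_L)(j,1)\\
&+\sum_j(1-r_{j+M}-y_{j+M})\,\varphi_L(j,1)+pY_0.
\end{align*}
From \eqref{eq: distance}, \eqref{eq: mtp} and \eqref{eq: y} it follows that
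\begin{equation}
\label{eq: long 1}
\eta\E|\check p-p|/p\leq6\eta\delta_L+\Ez\zeta_0+\E|Y_0|.
\end{equation}
Let $k=\lceil m^{3/4}\rceil$. For $1\leq i\leq k$, $|Y_0-Y_i|\leq2\eta k/L$. Let success $i$ send $|Y_i|/k$ to each trial in $(t_{i-k},t_i]$. Then \eqref{eq: mtp}, \eqref{eq: duality} and $|Y_0|\leq\eta$ give
\begin{equation}
\label{eq: long 2}
\E|Y_0|-\frac{2\eta k}{L}\leq\E\frac1k\sum_{i=1}^k|Y_i|=\Ez\left[\frac{-pt_{-k}}{k}\,|Y_0|\right]\leq\Ez|Y_0|+\eta\delta_k.
\end{equation}

Write $\gamma_i=p(t_i-t_{i-1})$. The sum $\sum_{j=1}^L(b_j-a_j)$ is the average, over $1\leq i\leq m$ and $-M<i'\leq0$, of $\sum_{j=1}^L(\gamma_{j+i}-\gamma_{j+i'})$. The latter telescopes to the difference of two sums of $i-i'\leq2m$ consecutive terms $\gamma$. By the lemma, its mean absolute value under $\Ez$ is at most $2\sqrt{2Dm}$. Together with \eqref{eq: y} and the stationarity of the gaps, this yields
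\begin{equation}
\label{eq: long 3}
\Ez|Y_0|\leq\frac{2\sqrt{2Dm}}{L}+\eta\delta_m+9\Ez\zeta_0.
\end{equation}
When \eqref{eq: long 1}--\eqref{eq: long 3} are combined, every resulting term is $O(Dm^{-5/8})$, by \eqref{eq: tails} and \eqref{eq: zeta}. For Bernoulli trials, \eqref{eq: D} holds with $D=1$, and $\delta_m<\alpha_{m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: fixed}]
\emph{Upper bound in (a).} For large $N$, let $M=\lceil N^{5/6}\rceil$ and $m=N-M-1$. Consider the least-squares extrapolation weights
\[
v_i=\frac1m-\frac{6(m-1+M)}{m(m^2-1)}\left(i-\frac{m-1}2\right),\qquad 0\leq i<m.
\]
They satisfy $\sum v_i=1$, $\sum iv_i=-M/2$, $\sum v_i^2\sim4/N$ and $\max|v_i|=O(1/N)$. Put $A_j=\sum_iv_it_{j+i}$ and $h_j=A_{j+1}-A_j$. Let $\psi(j,s)$ be the Lebesgue measure of
\[
\{u\in(0,1): s-1<A_j+uh_j\leq s\}.
\]
Success $j$ sends $\psi(j,s)$ to each $s\in(t_{j-M},t_j]$, and the rest of its unit mass to $t_{j-M}$. Let $\hat p$ be the amount received by trial $1$. As in the proof of Theorem \ref{th: main}, only $1\leq j\leq M+1$ contribute, and their contributions depend only on $t_1,\ldots,t_N$. Thus $\hat p\in\mathcal U_N$.

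For Bernoulli trials, $A_j/j\to1/p$ as $j\to\pm\infty$. Moreover, $h_j\psi(j,1)$ is the oriented integral of the indicator of $(0,1]$ from $A_j$ to $A_{j+1}$. Therefore $\sum_jph_j\psi(j,1)=p$. Comparing the transport with $ph_j\psi(j,s)$ and applying \eqref{eq: mtp} to the absolute difference,
\begin{equation}
\label{eq: upper}
\frac{\E_p|\hat p-p|}{p}\leq\Ez|1-ph_0|+2\Pr\bigl[A_0+Uh_0\notin(t_{-M},0]\bigm| X_0=1\bigr].
\end{equation}
The variables $p(A_0+Uh_0)+M/2$ and $pt_{-M}+M$ have second moments $O(N)$, uniformly in $p$. The event in \eqref{eq: upper} requires one of them to be at least $M/4$ in absolute value, so its probability is $O(N^{-2/3})$.

A geometric gap multiplied by $p$ is a conditional expectation of a unit exponential variable, since a geometric sum of exponentials is exponential (the device used in \cite{Huber17}). Let $x_0,x_1,\ldots$ be independent unit exponentials. Jensen's inequality and the central limit theorem, with second moments providing uniform integrability, give
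\[
\Ez|1-ph_0|\leq\E\Bigl|\sum_iv_i(x_i-1)\Bigr|\sim2\sqrt{\frac2{\pi N}}.
\]
Hence $\limsup\beta_N/\alpha_N\leq2$.

\emph{Structure of $\mathcal U_N$.} Let $\hat p\in\mathcal U_N$. Write $\hat p=f(t_1,t_2-t_1,\ldots,t_N-t_{N-1})$, and for positive integers $g_i$ define
\[
\Psi(g_1,\ldots,g_N)=\sum_{s=1}^{g_1}f(s,g_2,\ldots,g_N)\geq0.
\]
The following periodic-orbit argument is in the style of Liv\v sic \cite{Livsic71}. Repeat any list of $K$ gaps periodically, with uniform phase. Unbiasedness for this sequence says that the values of $\Psi$ on the $K$ cyclic windows of length $N$ add up to $K$.

Apply this to the lists $(g_1,\ldots,g_N,1^{N-1})$ and $(g_1,\ldots,g_{N-1},1^{N-1})$, where $1^j$ stands for $j$ gaps equal to $1$. The windows that start among the appended gaps are the same in both cases. Subtraction gives
\begin{equation}
\label{eq: coboundary}
\Psi(g_1,\ldots,g_N)=1+H(g_1,\ldots,g_{N-1})-H(g_2,\ldots,g_N),
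\end{equation}
where $H(g_1,\ldots,g_{N-1})=\sum_{j=1}^{N-1}\Psi(g_j,\ldots,g_{N-1},1^j)$. By nonnegativity, the same two cyclic sums show that $\Psi$ and $H$ take values in $[0,2N]$.

Let $x_1,\ldots,x_N$ be independent unit exponentials. The variables $g_i=\lceil e^rx_i\rceil$ are geometric with parameter $p=1-\exp(-e^{-r})$. For Bernoulli trials $\Pr[t_1=s]=p\Pr[g_1\geq s]$, and so
\begin{equation}
\label{eq: Psi risk}
\frac{\E_p|\hat p-p|}{p}=\E\sum_{s=1}^{g_1}|f(s,g_2,\ldots,g_N)-p|\geq\E|\Psi(g_1,\ldots,g_N)-pg_1|.
\end{equation}
Define $H_T(x)=T^{-1}\int_0^TH(\lceil e^rx\rceil)\,\diff r$, with the ceiling taken in each coordinate, and define $\Psi_T$ likewise. Along some sequence $T\to\infty$ these bounded functions have weak$^*$ limits $\bar H$ and $\bar\Psi$ in $L^\infty$. The limits take values in $[0,2N]$ and satisfy \eqref{eq: coboundary} almost everywhere. Since $\E|pg_1-x_1|\to0$ as $r\to\infty$, \eqref{eq: Psi risk} and weak lower semicontinuity of the $L^1$ norm imply
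\begin{equation}
\label{eq: limit risk}
\E|\bar\Psi-x_1|\leq\sup_p\E_p|\hat p-p|/p.
\end{equation}

Suppose now that the $x_j$ have rates $\lambda_j$ in geometric progression. Then $(x_2,\ldots,x_N)$ has the law of a constant multiple of $(x_1,\ldots,x_{N-1})$. For each $c>0$, $H_T(cx)-H_T(x)\to0$ uniformly in $x$, because $H$ is bounded. It follows from \eqref{eq: coboundary} that $\bar\Psi$ has mean $1$ under every such choice of rates.

\emph{Lower bound in (a).} For each $N$ take an estimator whose guarantee is at most $\beta_N+1/N$, and put $V=\sqrt N(\bar\Psi-x_1)$. Expectations again refer to unit rates. By \eqref{eq: limit risk} and the upper bound,
\begin{equation}
\label{eq: V}
\E|V|\leq\sqrt N(\beta_N+1/N)=O(1),\qquad |V|\leq\sqrt N(2N+x_1).
\end{equation}
Let $u_j=(j-1)/N$, and define
\[
\lambda_j=\exp\frac{a+bu_j}{\sqrt N},\qquad R(a,b)=\prod_{j=1}^N\lambda_je^{(1-\lambda_j)x_j}.
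\]
For real $a,b$, $R$ is the likelihood ratio of rates in geometric progression, and hence
\begin{equation}
\label{eq: identity}
\E[VR(a,b)]=\sqrt N\bigl(1-e^{-a/\sqrt N}\bigr).
\end{equation}
On the region $|\operatorname{Im}a|+|\operatorname{Im}b|<\sqrt N$ all $\lambda_j$ have positive real part, so both sides are analytic there by \eqref{eq: V}. Thus \eqref{eq: identity} holds at $(\ii a,\ii b)$ for fixed real $a,b$ and large $N$.

Put $\theta_j=(a+bu_j)/\sqrt N$ and
\[
Z_1=\sum_j\frac{1-x_j}{\sqrt N},\qquad Z_2=\sum_j\frac{u_j(1-x_j)}{\sqrt N},\qquad Q=\int_0^1(a+bu)^2\,\diff u.
\]
Then $\sum\theta_j^2\to Q$, and Taylor's formula gives
\[
R(\ii a,\ii b)=\exp\Bigl[\ii(aZ_1+bZ_2)+\tfrac12\sum\theta_j^2x_j+O\bigl(N^{-3/2}\textstyle\sum x_j\bigr)\Bigr].
\]
Let $G$ be the event that $\sum x_j\leq2N$ and $|\sum\theta_j^2(x_j-1)|\leq N^{-1/4}$. Uniformly on $G$,
\[
R(\ii a,\ii b)=e^{\ii(aZ_1+bZ_2)+Q/2}+o(1).
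\]
By Bernstein's inequality, the probability of the complement of $G$ decays faster than any power of $N$. Also $\E|R(\ii a,\ii b)|^4\leq\prod(1-2\theta_j^2)^{-1}=O(1)$, and $\E V^4$ grows at most polynomially. By H\"older's inequality, the complement of $G$ contributes $o(1)$ to both $\E|VR|$ and $\E|V|$. Using $\E|V|=O(1)$ on $G$, \eqref{eq: identity} yields
\begin{equation}
\label{eq: Fourier}
\E\bigl[Ve^{\ii(aZ_1+bZ_2)}\bigr]\longrightarrow\ii ae^{-Q/2}.
\end{equation}

Let $(W_1,W_2)$ be a centered Gaussian vector with $\Var(aW_1+bW_2)=Q$ for all $a,b$, and let $V^*=4W_1-6W_2$. The covariance of $V^*$ with $aW_1+bW_2$ is $\int_0^1(4-6u)(a+bu)\,\diff u=a$. Consequently $\Var V^*=4$, and the limit in \eqref{eq: Fourier} equals $\E[V^*e^{\ii(aW_1+bW_2)}]$.

The signed measures $B\mapsto\E[V;(Z_1,Z_2)\in B]$ have total variation at most $\E|V|$. By \eqref{eq: Fourier}, Fourier inversion and dominated convergence, they converge on Schwartz functions to $B\mapsto\E[V^*;(W_1,W_2)\in B]$, whose total variation is $\E|V^*|$. Therefore
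\[
\liminf\sqrt N\beta_N\geq\liminf\E|V|\geq\E|V^*|=2\sqrt{2/\pi},
\]
which completes the proof of (a).

\emph{Part (b).} Fix $N$ and suppose that the supremum is finite. Then the laws of $\hat p/p$ under $\E_p$ are uniformly integrable. With $r$, $p$ and $g_i$ as above, let $n=\lceil\varepsilon e^r\rceil$. The function $\Psi$ is nondecreasing in its first argument, and $\Pr[t_1=s]\geq pe^{-\varepsilon}$ for $s\leq n$. Hence
\[
\E[\Psi(g_1,\ldots,g_N)\mid x_1\leq\varepsilon]\leq\E\Psi(n,g_2,\ldots,g_N)\leq e^{\varepsilon}\E_p[\hat p/p;\,t_1\leq n].
\]
Since $\Pr[t_1\leq n]\leq\varepsilon+e^{-r}$, uniform integrability implies that
\begin{equation}
\label{eq: vanishes}
\E[\bar\Psi\mid x_1\leq\varepsilon]\to0\quad\text{as }\varepsilon\to0.
\end{equation}
By \eqref{eq: coboundary} and $\bar\Psi\geq0$, the function $\bar H(x_2,\ldots,x_N)-1$ is then the $L^1$ limit of the conditional averages of $\bar H(x_1,\ldots,x_{N-1})$ over $x_1\leq\varepsilon$. If $\bar H$ depends only on its first $k\geq1$ arguments, these averages depend only on $x_2,\ldots,x_k$. Thus $\bar H$ depends only on its first $k-1$ arguments. By induction from $k=N-1$, $\bar H$ is constant. Then $\bar\Psi=1$, which contradicts \eqref{eq: vanishes}.
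\end{proof}

\begin{proof}[Proof of Theorem \ref{th: impossible}]
Given a binary word $w=w_1\cdots w_K$, let $\varepsilon=(D-1)/(2K^2)$. For small $q$, let $(B_s)$ and $(B'_s)$ be independent Bernoulli sequences with parameters $q$ and $\varepsilon q$, and put
\[
X_s=\max\{B_s,\ w_1B'_s,\ w_2B'_{s-1},\ \ldots,\ w_KB'_{s-K+1}\}.
\]
Then $q\leq p\leq(1+K\varepsilon)q$. The covariance of two distinct trials is at most the probability that one of the variables $B'$ common to both equals $1$. It is thus at most $K\varepsilon p$, and it vanishes at lags $K$ or greater. Hence \eqref{eq: D} holds. For each fixed $n\geq0$, consider the event that $B'_{n+1}=1$ and all other variables affecting $X_1,\ldots,X_{n+K}$ vanish. This event shows that
\begin{equation}
\label{eq: planted}
\liminf_{q\to0}\frac{\Pr[\text{the trials begin with $n$ zeros followed by $w$}]}{p}\geq c,
\end{equation}
where $c=\varepsilon/(1+K\varepsilon)$ does not depend on $n$.

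In case (a) there exist a word $w$ and $\rho>0$ such that, if the trials begin with $w$, the procedure stops within $w$ and gives $|\hat p|\geq\rho$ with probability at least $\rho$. By \eqref{eq: planted} with $n=0$, the risk for small $q$ is at least $(c/2)\rho\,p\,\Phi(\rho/p-1)$, which tends to infinity.

In case (b) write $\hat p=f(t_N)$. If $\sum_n|f(n)|=\infty$, as happens for \eqref{eq: classical}, let $w$ consist of $N$ ones. Then \eqref{eq: planted} and Fatou's lemma give $\E|\hat p|/p\to\infty$. If the series converges, consider Bernoulli trials. The ratio $\Pr[t_N=n]/p$ is at most $1$ and tends to $0$ with $p$. Hence $\E_p|\hat p|/p\to0$, and the normalized MAE tends to $1$.
\end{proof}

\section{Discussion}

By Theorem \ref{th: main}, a normalized MAE of at most $\varepsilon$ is ensured by taking $m\geq9D/\varepsilon^2$. Some prior bound on the dependence is unavoidable, since one realization cannot distinguish a mixture of Bernoulli sequences from one of its components. If the assumed $D$ is wrong, the estimator remains unbiased and still satisfies \eqref{eq: main}. Theorem \ref{th: random} lowers the mean number of successes to $(1+o(1))D/\varepsilon^2$ as $\varepsilon\to0$. Its remainder has not been optimized, and it should be read as an asymptotic statement.

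As an example, consider a stationary two-state burst channel \cite{Gilbert60} whose transition matrix has second eigenvalue $\lambda\geq0$, and whose bad state has mean duration at most $B$. The error covariance at lag $k$ is at most $p\lambda^k$, and $\lambda\leq1-1/B$. Thus $D=2B-1$ is valid however rare the bursts are, and the channel state need not be observed.

Cost has been measured in successes. For Bernoulli trials the average sample size is $N/p$. Under \eqref{eq: D} with $N\geq D$, Chebyshev's inequality shows that $pt_N/N-1$ is of order $\sqrt{D/N}$ in probability. For general stationary sequences the mean waiting time may be infinite, even for the first success.

The positive results extend to any stationary sequence with values in $[0,1]$ that is almost surely not identically zero. If $T_n$ denotes its partial sums, the variables $\lfloor T_n+U\rfloor-\lfloor T_{n-1}+U\rfloor$ form a stationary binary sequence with the same mean. This rounding increases the index of dispersion by at most $1$.

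The factor $2$ in Theorem \ref{th: fixed}, which amounts to a factor $4$ in sample size, has a simple interpretation. By \eqref{eq: coboundary}, an estimator in $\mathcal U_N$ cannot run ahead of a slow drift in the success rate. It has to estimate the rate at the beginning of its window, and so it pays the variance of the boundary kernel $4-6u$ of local linear regression \cite{Fan96}. An occasional longer run removes this constraint.

The estimator \eqref{eq: estimator} may exceed $1$. Its last term is nonzero with probability at most $p$, but can then be much larger than $p$. Theorem \ref{th: fixed}(b) shows that such rare large values cannot be avoided by any nonnegative, universally unbiased estimator with a fixed threshold.

Two questions are left open. The first is the best constant in \eqref{eq: main}, valid for all $m$, among estimators in $\mathcal U_{2m+1}$. By Theorems \ref{th: main} and \ref{th: fixed} it lies between $\sqrt2$ and $3$. The second is the best order of the remainders in Theorem \ref{th: random}.

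\section{Conclusion}

Independence is not needed for inverse binomial sampling to be exactly unbiased, or for its MAE to be comparable to that of a fixed sample chosen with knowledge of $p$. Both properties hold for every stationary sequence, provided that the estimator uses the positions of the successes as well as the sample size. For nonnegative estimators, the asymptotic cost in the guarantee for Bernoulli trials is a factor $2$ with a fixed threshold, and nothing with a randomized one. Under a bound on the dispersion alone, the normalized MAE can be guaranteed, whereas no superlinear error measure can.

\begin{thebibliography}{99}

\bibitem{Haldane45} J.~B.~S. Haldane, ``On a method of estimating frequencies,'' \emph{Biometrika}, vol.~33, pp.~222--225, 1945.

\bibitem{Mendo09} L.~Mendo, ``Estimation of a probability with guaranteed normalized mean absolute error,'' arXiv:0904.3812, 2009.

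\bibitem{Dagum00} P.~Dagum, R.~Karp, M.~Luby, and S.~Ross, ``An optimal algorithm for Monte Carlo estimation,'' \emph{SIAM J. Comput.}, vol.~29, pp.~1484--1496, 2000.

\bibitem{Mendo10} L.~Mendo and J.~M. Hernando, ``Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling,'' \emph{Bernoulli}, vol.~16, pp.~493--513, 2010.

\bibitem{Huber17} M.~Huber, ``A Bernoulli mean estimate with known relative error distribution,'' \emph{Random Structures Algorithms}, vol.~50, pp.~173--182, 2017. Preprint version: arXiv:1309.5413.

\bibitem{Huber22} M.~Huber, ``Tight relative estimation in the mean of Bernoulli random variables,'' arXiv:2210.12861, 2022.

\bibitem{Glynn92} P.~W. Glynn and W.~Whitt, ``The asymptotic validity of sequential stopping rules for stochastic simulations,'' \emph{Ann. Appl. Probab.}, vol.~2, pp.~180--198, 1992.

\bibitem{Hsu17} D.~Hsu, A.~Kontorovich, D.~A. Levin, Y.~Peres, and C.~Szepesv\'ari, ``Mixing time estimation in reversible Markov chains from a single sample path,'' arXiv:1708.07367, 2017.

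\bibitem{Cousins20} C.~Cousins, S.~Haddadan, and E.~Upfal, ``Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE,'' arXiv:2011.11129, 2020.

\bibitem{Glynn14} P.~W. Glynn and C.-H. Rhee, ``Exact estimation for Markov chain equilibrium expectations,'' arXiv:1409.4302, 2014.

\bibitem{Kac47} M.~Kac, ``On the notion of recurrence in discrete stochastic processes,'' \emph{Bull. Amer. Math. Soc.}, vol.~53, pp.~1002--1010, 1947.

\bibitem{Last09} G.~Last and H.~Thorisson, ``Invariant transports of stationary random measures and mass-stationarity,'' \emph{Ann. Probab.}, vol.~37, pp.~790--813, 2009.

\bibitem{Breiman77} L.~Breiman, W.~Meisel, and E.~Purcell, ``Variable kernel estimates of multivariate densities,'' \emph{Technometrics}, vol.~19, pp.~135--144, 1977.

\bibitem{Kleinn06} C.~Kleinn and F.~Vil\v cko, ``Design-unbiased estimation for point-to-tree distance sampling,'' \emph{Can. J. For. Res.}, vol.~36, pp.~1407--1414, 2006.

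\bibitem{Daley03} D.~J. Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, 2nd ed., vols.~I and II. Springer, 2003 and 2008.

\bibitem{Livsic71} A.~N. Liv\v sic, ``Homology properties of Y-systems,'' \emph{Math. Notes}, vol.~10, pp.~758--763, 1971.

\bibitem{Gilbert60} E.~N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol.~39, pp.~1253--1265, 1960.

\bibitem{Fan96} J.~Fan and I.~Gijbels, \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall, 1996.

\end{thebibliography}

\end{document}
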